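# Whittle Indexability of Collapsing Bandits Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

In a collapsing bandit, the hidden state of an arm is revealed when the arm is activated and at no other time. The Whittle index policy is defined only for indexable arms, and much recent work seeks conditions on the transition matrices and rewards that ensure indexability with more than two hidden states. We prove that no algorithmically checkable condition is both necessary and sufficient. For every rational discount factor $\beta\in(1/2,1)$, indexability is undecidable. The range is sharp, since every arm is known to be indexable when $\beta\le1/2$.

The state space and transition matrices can be fixed, so that only the rewards vary. The result holds for ergodic arms with action-independent transitions, both on the full belief simplex and on the reachable beliefs. It also holds for strictly positive TP2 arms with monotone rewards whose transition rows are arbitrarily close to one another. The proof reduces Hilbert's tenth problem to indexability. As the subsidy approaches a critical value, the optimal waiting times of one arm enumerate all tuples of natural numbers, and its value function evaluates a polynomial on them.

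## I. Introduction

A restless multi-armed bandit models the allocation of a limited budget among independent Markovian arms. Whittle [1] proposed to pay each arm a subsidy for being passive and to rank the arms by the subsidy at which the two actions tie. This requires *indexability*: raising the subsidy must never make activation optimal again once passivity has become optimal.

In channel access and health intervention planning, the state of an arm is seen only on activation [2], [3]. Such an arm has finitely many parameters but infinitely many beliefs. Before using the index policy, a planner would like to determine from the parameters whether the arm is indexable. We show that this is impossible in general, even for the models most often studied.

### A. Related Work

For a fully observed finite arm, indexability can be tested with a subcubic number of arithmetic operations [4]. For two hidden states, Liu and Zhao [2] proved indexability when the transitions do not depend on the action. Mate et al. [3] gave sufficient conditions when they do.

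For more hidden states, Liu [5] proved indexability when $\beta\le1/2$; see also [6]. He gave an equivalent condition in terms of the optimal policy and noted that it is difficult to verify for $\beta>1/2$. Liu and Jia [7] proposed a numerical test based on finite lookahead and tolerances. Krishna, Meshram and Kaza [8] obtained threshold results and left indexability for future work.

Our starting point is the paper of Meshram, Krishna and Kaza [9] on three-state TP2 arms. They seek a verifiable indexability criterion that trades the discount factor against the discrepancy between the active and passive belief updates. Their tool is the sensitivity of the value function to the subsidy. We study the same quantity and find that it can encode an arbitrary Diophantine equation.

Known hardness results concern other questions. The PSPACE-hardness in [10] comes from coupling many arms. The undecidability of general POMDPs [11] uses arbitrary products of several matrices, whereas a collapsing arm involves only powers of one matrix between observations.

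We use three ideas from outside the bandit literature. Signed linear recurrences can be embedded in Markov chains [12], [13]. Recurrences have also been encoded in optimal values of MDPs, giving hardness relative to the open Positivity problem [14]. Finally, reading arbitrary integer tuples from the local behaviour of a sequence is a known route to undecidability in logic [15], [16]. To our knowledge, no undecidability result for indexability itself has appeared.

#### 1) Our Contributions

Fix any rational $\beta\in(1/2,1)$.

1. Indexability is undecidable for one fixed irreducible aperiodic matrix used under both actions (Theorem 1). This is the model of [5], [7].
2. The same holds if indexability is required only on the reachable beliefs. At one such belief the optimal action can change infinitely often as the subsidy varies (Theorem 2).
3. Indexability is undecidable under the TP2 and monotonicity assumptions of [9], with strictly positive matrices and arbitrarily small discrepancy (Theorem 3).

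Section II defines the model, and Section III reduces the single-arm problem to a choice of waiting times. Section IV uses waiting times to evaluate polynomials, and Section V realizes this inside an arm. The main theorems are in Section VI, and Section VII concludes. Proofs are in the appendices.

## II. Mathematical Model

An arm has a finite state space $S$, a passive transition matrix $P$, an active transition matrix $Q$, reward vectors $r^0,r^1$, and a discount factor $\beta$. Beliefs are row vectors in the simplex $\Pi$. We write $[s]$ for the point mass at $s$, $P_s$ for row $s$ of $P$, and $\Lambda=1/(1-\beta)$.

### A. Belief Update

Passivity changes the belief $\omega$ to $\omega P$. Activation reveals state $s$ with probability $\omega_s$, and the next belief is $Q_s$. The set of *reachable beliefs* is $\mathcal R=\{Q_sP^l:s\in S,\ l\ge0\}$.

### B. Problem Formulation

With subsidy $\lambda$, the optimal value satisfies
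$$V^\lambda(\omega)=\max\Big\{\lambda+\omega r^0+\beta V^\lambda(\omega P),\ \ \omega r^1+\beta\sum_s\omega_sV^\lambda(Q_s)\Big\}.\tag{1}$$
Let $\Delta(\omega,\lambda)$ be the first entry minus the second.

**Definition 1.** The arm is *indexable on* $\mathcal X\subseteq\Pi$ if the passive set $\{\omega\in\mathcal X:\Delta(\omega,\lambda)\ge0\}$ increases with $\lambda$. It is *strictly indexable on* $\mathcal X$ if, for each $\omega\in\mathcal X$, the function $\Delta(\omega,\cdot)$ is negative below some subsidy and positive above it. A *reversal* at $\omega$ is a pair $\lambda_1<\lambda_2$ with $\Delta(\omega,\lambda_1)>0>\Delta(\omega,\lambda_2)$.

Each arm in our reductions is either strictly indexable or has a reversal. The results therefore do not depend on how ties are treated.

**Assumption 1** (from [9]). The vectors $r^0$, $r^1$ and $r^0-r^1$ are nondecreasing in the state. Both $P$ and $Q$ are TP2, that is, all their $2\times2$ minors are nonnegative.

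## III. Single-Armed Restless Bandit

Put $t=-\lambda$. Primes denote derivatives in $t$, and statements about derivatives hold for almost every $t$. Define the normalized reward
$$g=r^1-(I-\beta Q)(I-\beta P)^{-1}r^0 .$$
Thus $g=r^1$ when $r^0=0$.

**Lemma 1 (Waiting-time form).** *The system*
$$x_s=g_s+t+F_s,\qquad F_s=\sup_{n\ge1}\ell_s(n),\qquad \ell_s(n)=\beta^n(QP^{n-1}x)_s\tag{2}$$
*has a unique solution $x=x(t)$. Each $x_s$ is convex with slopes in $[1,\Lambda]$, and $\operatorname{span}(x)\le\Lambda\operatorname{span}(g)$. With $y=x-\beta Px$,*
$$\Phi(\omega,t):=-\Delta(\omega,-t)=\inf_{n\ge1}\sum_{l=0}^{n-1}\beta^l\,\omega P^ly.\tag{3}$$

Here $\ell_s(n)$ is the value of next activating $n$ steps after observing $s$. If $Q_s=P_s$, put $I_s=F_s-\ell_s(1)\ge0$. Then
$$y_s=g_s+t+I_s,\qquad \ell_s(1)-\ell_s(n)=\sum_{l=1}^{n-1}\beta^l(P^ly)_s.\tag{4}$$

**Lemma 2 (Certificate of indexability).** *Suppose that for almost every $t$ there is $\theta\in[0,2]$ with $y_s'(t)>\theta y_s(t)$ for all $s$. Then the arm is strictly indexable on $\Pi$.*

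Both lemmas are proved in Appendix A. If $\beta\le1/2$, then $y_s'\ge1-\beta\Lambda\ge0$, and (3) recovers the known indexability in that range. The next example shows the mechanism that becomes available above $1/2$.

**Example 1.** Take states $0,1,2$, $\beta=3/5$, $r^0=(0,8,9)$, $r^1=(8,8,8)$ and
$$P=Q=\begin{bmatrix}1&0&0\\0&1&0\\0&2/3&1/3\end{bmatrix}.$$
Assumption 1 holds and $g=(8,0,-1)$. As $t\downarrow0$, we have $x_1=\Lambda t$ and $0\le F_2\le\sup_n\beta^n(\Lambda t-3^{-n}/2)=o(t)$. Hence
$$y=\big(8+t,\ t,\ -\tfrac45-\tfrac t5+o(t)\big),\qquad y_2/y_0=-\tfrac1{10}-\tfrac t{80}+o(t).$$
For small $t^*>0$, some $\omega$ supported on $\{0,2\}$ therefore has $\omega y(0)>0>\omega y(t^*)$. Also $\omega P^ly(0)>0$ for all $l$. By (3), $\Phi(\omega,0)>0>\Phi(\omega,t^*)$, which is a reversal.

**Remark 1.** Example 1 shows that the universal threshold $(\sqrt5-1)/2$ stated in [9] is not valid. The Lipschitz bound on the subsidy sensitivity in [9, Lemma 6] is derived within regions where the optimal policy is constant, and the sensitivity can jump between them. We use no result of [9] below.

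## IV. Evaluation of Polynomials by Waiting Times

From now on $\beta\in(1/2,1)$ is rational and $b=(1-\beta)/4$. Let $\mathcal H\subset\mathbb N=\{0,1,\dots\}$ be the halting set.

By the Davis–Putnam–Robinson–Matiyasevich theorem [17], there is an integer polynomial $p(k,\cdot)$ that has a zero in the natural numbers exactly when $k\in\mathcal H$. Replace each unknown by a sum of four squares, square the result, and add the square of a new unknown. This gives a polynomial $p(k,j_2,\dots,j_d)$ with two properties:

- If $k\notin\mathcal H$, then $p(k,\cdot)$ has no zero in $\mathbb Z^{d-1}$.
- If $k\in\mathcal H$, then $p(k,\cdot)$ takes both zero and nonzero values on $\mathbb N^{d-1}$.

For $\mathbf n=(n_1,\dots,n_d)$, let $q_k(\mathbf n)=\sum_{\alpha\in\{0,\dots,m\}^d}c_\alpha\mathbf n^\alpha$ be a positive rational multiple of
$$2p(k,n_1-n_2,\dots,n_1-n_d)^2-1,$$
scaled so that $|c_\alpha|\le b$. The $c_\alpha$ are computable from $k$, while $d$ and $m$ are fixed. If $k\notin\mathcal H$, then $q_k>0$ on $\mathbb Z^d$.

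Take Gaussian primes $\varpi_2,\dots,\varpi_d$ over distinct rational primes congruent to $1$ modulo $4$. By unique factorization, the unit complex numbers $\zeta_i=\varpi_i/\overline{\varpi_i}$ are multiplicatively independent. Define the rational linear recurrence sequences
$$\varphi_1(n)=1,\qquad \varphi_i(n)=|1-\zeta_i^n|^2\quad(2\le i\le d).$$
Let $0<\delta\le(1-\beta)^2/100$. For $e>0$, *clock $i$* has the value
$$F_i=\max_{n\ge1}\beta^n\big(e-\delta^n\varphi_i(n)\big).\tag{5}$$
Its waiting time tends to infinity as $e\downarrow0$, but it stops early when $\zeta_i^n$ is unusually close to $1$.

**Lemma 3 (Every tuple of offsets occurs).** *Let $j_1=0$ and $j_2,\dots,j_d\in\mathbb N$. For infinitely many $n$, the number $e=\delta^{n-1/2}$ satisfies, for every $i$,*
$$\delta^{n-j_i}\varphi_i(n-j_i)\le\sqrt\delta\,e,\qquad \delta^\nu\varphi_i(\nu)>e\quad(1\le\nu<n-j_i).$$

The proof is in Appendix B. To multiply waiting times, we perturb each clock by the output of the previous one. Put $\rho=\delta/(6\cdot2^m)$. Given inputs $D_{0,\alpha}$, define
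$$F_{i,\alpha}=\max_{n\ge1}\beta^n\big(e-\delta^n\varphi_i(n)+\rho^nn^{\alpha_i}D_{i-1,\alpha}\big),\quad D_{i,\alpha}=F_{i,\alpha}-F_i,\quad \psi=\sum_\alpha D_{d,\alpha}.\tag{6}$$
For a positive function $H$, write $\mathcal Df=f'-fH'/H=H\,(f/H)'$.

**Lemma 4 (Polynomial evaluation).** *Let $n_i$ be a maximizer in (5), and let $|\mathbf n|=\sum_in_i$.*

*(a) For every $e>0$, $\ D_{d,\alpha}\ge(\beta\rho)^{|\mathbf n|}\mathbf n^\alpha D_{0,\alpha}$.*

*Now let $e$ be a Lipschitz function of $t$ on an interval with left endpoint $t_0$, with $e(t_0)=0$ and $1\le e'\le\Lambda$. Let $H$ be Lipschitz with $H,H'\in[1/2,2]$.*

*(b) If $D_{0,\alpha}=H-c_\alpha$, then $\mathcal D\psi\ge(\beta\rho)^{|\mathbf n|}q_k(\mathbf n)H'/H$.*

*(c) Suppose $D_{0,\alpha}=c_\alpha$ for all $\alpha$, or $D_{0,\alpha}=H-c_\alpha$ for all $\alpha$. For every $(j_2,\dots,j_d)\in\mathbb N^{d-1}$, there are open intervals arbitrarily close to $t_0$ on which $\mathbf n$ is constant, $n_1-n_i=j_i$, and equality holds in (a). In the second case equality also holds there in (b).*

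The proof is in Appendix C. The inequalities hold even where the perturbed and unperturbed clocks choose different waiting times. This prevents spurious reversals.

## V. The Core of the Arm

Fix an integer $N$ with $\beta^N<\min\{2\beta-1,1-\beta\}$. Then $N\ge3$ and
$$\kappa_0:=\beta+\dots+\beta^{N-1}-1>0.$$
This is where $\beta>1/2$ is essential. Put $M=2\Lambda+2$.

We choose positive rationals $t_1,\varepsilon,\eta$, in this order, each sufficiently small in terms of $\beta,d,m$ and the earlier ones. We then choose a strictly positive rational distribution $\pi$ on $S$ with $\pi_0\ge1-\eta$. Last comes a sufficiently small rational square $\delta$. The number of states and all constants in $O(\cdot)$ depend only on $\beta,d,m$. Distances between distributions are in $\ell_1$.

All our arms contain the following *core* states, on which $Q_s=P_s$.

| State $s$ | $g_s$ | Row $P_s$ |
|---|---|---|
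| $0$ | $0$ | $\pi$ |
| $o$ | $b$ | $\pi$ |
| one state $\alpha$ per monomial | $c_\alpha$ | $\pi$ |
| clocks $v$, $w$, $i$, $(i,\alpha)$ | $-M$ | Lemma 5 |
| registers | $0$ | Lemma 5 |
| $z$ | $-M$ | determined by $\pi P=\pi$ |

A *completion* is an arm that contains the core and satisfies $\pi P=\pi$, $P_z\le2\pi$ and $|g_s|\le M$ for all $s$. In a completion, put $e=\pi x$ and $J=\pi-[0]$. The function $e$ is strictly increasing, and we call its zero $t_0$. Since $JP=0$, we have $Jx=Jy$.

Given a rational parameter $\chi=O(1)$, define
$$H=1+t+\chi Jx,\qquad \bar e=\min\{e,\Lambda\delta\},\qquad \tilde H=1+(1-\beta)\bar e+(\chi-1)Jx .$$
The core has two modes. In *slope mode* $D_{0,\alpha}=\tilde H-c_\alpha$, and in *value mode* $D_{0,\alpha}=c_\alpha$. The remaining $D_{i,\alpha}$ and $\psi$ are given by (5) and (6), with suprema at $e=0$.

**Lemma 5 (Realization).** *In either mode there are rational rows, independent of $k$, equal to $\pi+O(\delta)$ for the clocks and $\pi+O(\sqrt\delta)$ for the registers, such that the following holds. In every completion, for all $t\ge t_0$ and $n\ge1$,*
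$$
\begin{aligned}
(P^nx)_v&=e-\delta\,\mathbf 1_{n=1},\\
(P^nx)_i&=e-\delta^n\varphi_i(n),\\
(P^nx)_{(i,\alpha)}&=e-\delta^n\varphi_i(n)+\rho^nn^{\alpha_i}D_{i-1,\alpha},\\
(P^nx)_w&=e-\delta^n\mathbf 1_{n<N}+\delta^N(\delta\psi-\bar e)\mathbf 1_{n=N}.
\end{aligned}\tag{7}
$$
*For $t\ge t_0$ we also have $Jx=(1-\beta)e-t$, $\ |\psi|+|\psi'|=O(1)$, and $y_s=g_s+t$ at every core state with $g_s\ne-M$.*

The proof is in Appendix D. The clock $w$ carries the output. For $t\ge t_0$,
$$\ell_w(N)=(\beta-\vartheta)e+(\beta\delta)^NW,\qquad \vartheta=\beta-\beta^N(1-\delta^N),\qquad W=\delta\psi+(e-\Lambda\delta)^+.\tag{8}$$

**Lemma 6 (Properties of the core).** *Every completion has the following properties.*

*(a) For core $s$, $[s]P^n=[0]+O(\eta)$ uniformly in $n\ge1$. Moreover $t_0=O(\eta)$, with $e'=1+O(\eta)$ for $t<t_0$ and $e'=\Lambda+O(\eta)$ for $t>t_0$.*

*(b) For core $s$, $y_s'\ge(1-\beta)/2$ if $t<t_0$, or $t>t_1$, or $g_s\ne-M$. For $t>t_1$, $F_s=\ell_s(1)$.*

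*(c) For core $s$ and $|t|\le t_1$, $\ \mathcal Dy_s>0$.*

*(d) In slope mode, $W>0$ for $t>t_0$. If $k\notin\mathcal H$, then $\mathcal DW>0$ on $(t_0,t_1)$. If $k\in\mathcal H$, then $\mathcal DW<0$ on open subintervals arbitrarily close to $t_0$.*

*(e) In value mode, $W>0$ for $t>t_0$ if $k\notin\mathcal H$. If $k\in\mathcal H$, then $W$ takes both signs arbitrarily close to $t_0$.*

The proof is in Appendix E.

## VI. Undecidability of Indexability

**Definition 2.** A *hard family on $\mathcal X$* consists of fixed rational matrices $P,Q$ and rational rewards computable from $k$, such that the arm is strictly indexable on $\mathcal X$ when $k\notin\mathcal H$ and has a reversal at a belief in $\mathcal X$ when $k\in\mathcal H$.

Each construction adds states $T$ and $u$ such that, just above $t_0$,
$$y_T=H,\qquad y_u=-\kappa H+cW\tag{9}$$
for constants $\kappa,c>0$. As in Example 1, a decrease of $y_u/y_T$ then produces a reversal.

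### A. Action-Independent Transitions

**Theorem 1.** *For every rational $\beta\in(1/2,1)$, there is a hard family on $\Pi$ in which $P=Q$ is irreducible and aperiodic and $r^0=0$.*

The proof is in Appendix F. A positive affine change of $r^1$ puts the rewards in $[0,1]$, as in [5], [7].

### B. Reachable Beliefs

**Theorem 2.** *For every rational $\beta\in(1/2,1)$, there is a hard family on $\mathcal R$ in which $P=Q$ is irreducible and aperiodic and $r^0=0$. For $k\in\mathcal H$, the function $\Delta(\omega^*,\cdot)$ changes sign infinitely often at one fixed row $\omega^*$ of $P$.*

The proof is in Appendix G.

### C. TP2 Arms with Monotone Rewards

**Theorem 3.** *For every rational $\beta\in(1/2,1)$ and every $\eta_0>0$, there is a hard family on $\Pi$ whose arms satisfy Assumption 1. The matrices $P,Q$ are strictly positive, and all their rows are within $\eta_0$ of one another.*

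The proof is in Appendix H. In particular, both Dobrushin coefficients and the discrepancy $D_{\Gamma,\tau}$ of [9] are at most $\eta_0$.

**Corollary 1.** *For a fixed rational $\beta\in(0,1)$, indexability in each of the three settings is decidable if and only if $\beta\le1/2$. For $\beta>1/2$, every valid sufficient condition that can be confirmed by a finite computation fails on some strictly indexable arm of the corresponding family.*

**Proof.** For $\beta\le1/2$ the answer is always yes. For $\beta>1/2$, a decision procedure or an exhaustive sufficient condition would make the complement of $\mathcal H$ recursively enumerable. ∎

**Remark 2.** The number of states in these families is fixed but large, and we do not settle decidability for three states. The reversals can also be extremely small. Tests with a prescribed tolerance, such as that of [7], remain meaningful, but no computable choice of tolerance makes them exact.

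## VII. Conclusion

Indexability of collapsing bandits is automatic for $\beta\le1/2$ and undecidable for every larger rational discount factor. Action-independent transitions do not remove the obstruction. Neither do TP2 transitions combined with monotone rewards and fast mixing. Exact checkable criteria must therefore be sought in narrower classes. Two natural candidates are arms with very few states and birth–death arms, whose real spectrum excludes the rotations used here.

## Appendix A: Proofs of Lemmas 1 and 2

**Lemma 1.** The right side of (2) is a $\beta$-contraction in the maximum norm. Iterating it from $g+t$ preserves convexity and slopes in $[1,\Lambda]$. Since $F_s-F_{s'}\le\beta\operatorname{span}(x)$, the span bound follows.

Put $U(\omega)=\sup_{n\ge0}\beta^n\omega P^nx$. Then $U(\omega)=\max\{\beta U(\omega P),\omega x\}$ and $F_s=\beta U(Q_s)$. Substitution shows that $\omega(I-\beta P)^{-1}r^0+\Lambda\lambda+U(\omega)$ is the unique bounded solution of (1), and that $\Delta=\beta U(\omega P)-\omega x$. Equation (3) follows by telescoping. ∎

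**Lemma 2.** Choose $\theta(t)$ measurably, as the first valid number in an enumeration of $\mathbb Q\cap[0,2]$. Let $Z(t)=\exp\int_0^t\theta$. Each $y_s/Z$ is locally Lipschitz with positive derivative, so it is strictly increasing.

By (3), $\Phi(\omega,\cdot)/Z$ is the sum of $\omega y/Z$ and a nondecreasing function. Hence it is strictly increasing. By Lemma 1, every $y_s$ tends to $\pm\infty$ as $t\to\pm\infty$, so $\Phi(\omega,\cdot)$ takes both signs. ∎

## Appendix B: Proof of Lemma 3

The case $i=1$ is immediate. For $i\ge2$, put $\xi_i=\zeta_i^{n-j_i}$ and $R_i=\delta^{j_i/2}$, and write $\nu=n-j_i-l$. Since $\delta^{(l-1/2)/2}\le\delta^{l/4}\le4^{-l}$ for $l\ge1$, it suffices to ensure
$$|\xi_i-1|\le R_i,\qquad |\xi_i-\zeta_i^l|>R_i4^{-l}\quad(1\le l<n-j_i).\tag{10}$$

First impose the second condition only for $l\le L$. An arc $\{|\xi-\xi_0|\le R\}$ with $R\le1$ has normalized measure between $R/4$ and $R/2$. The allowed values of $(\xi_2,\dots,\xi_d)$ thus form a product of finite unions of arcs, of measure at least $c_*=\prod_{i\ge2}(R_i/12)$, whatever $L$ is.

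By Weyl's theorem [19], the powers of a tuple of multiplicatively independent unit complex numbers are equidistributed on the torus. So these truncated conditions hold for a set of $n$ of density at least $c_*$.

For $l>L$ we use the following standard consequence of Baker's theorem [18]. For each algebraic $\zeta$ of modulus one that is not a root of unity, there is $A>0$ such that
$$|1-\zeta^\nu|\ge(2\nu)^{-A}\qquad(\nu\ge1).$$
Take one $A$ for all the $\zeta_i$. A failure of (10) at $(i,l)$ puts $n-j_i-l$ in the set
$$E_{i,l}=\{\nu\ge1:|1-\zeta_i^\nu|\le4^{-l}\}.$$
If $\nu\ge1$ is a difference of two elements of $E_{i,l}\cup\{0\}$, then $(2\nu)^{-A}\le2\cdot4^{-l}\le2^{-l}$. Hence $|E_{i,l}\cap[1,X]|\le2X\,2^{-l/A}$ for every $X$.

The number of $n\le X$ that fail for some $l>L$ is therefore at most $2dX\sum_{l>L}2^{-l/A}$. For large $L$ this is below $c_*X/2$, so infinitely many $n$ satisfy (10). ∎

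## Appendix C: Proof of Lemma 4

The maxima are attained, because the terms tend to zero and are eventually positive. Fix $\alpha$, abbreviate $D_i=D_{i,\alpha}$, and put $a_i(n)=(\beta\rho)^nn^{\alpha_i}$. This sequence is strictly decreasing, and
$$a_i(n)\le\rho\beta^n,\qquad a_i(n)\le\beta^n(\delta/6)^n.$$
In particular $|D_i|\le|D_{i-1}|$.

**(a)** Using $n_i$ in (6) gives $D_i\ge a_i(n_i)D_{i-1}$. Iterate over $i$.

**(b)** All $D_i$ are positive and at most $3$. By induction they are $3\Lambda$-Lipschitz, so $|\mathcal DD_i|\le9\Lambda$. Work at a point where all the functions involved are differentiable. There the derivative of a maximum equals that of any maximizing term.

Let $\nu$ be a maximizer for $F_{i,\alpha}$. Adding the optimality inequalities for $\nu$ and $n_i$ gives $a_i(\nu)\ge a_i(n_i)$, so $\nu\le n_i$. Also
$$D_i\le a_i(\nu)D_{i-1},\qquad D_i'=(\beta^\nu-\beta^{n_i})e'+a_i(\nu)D_{i-1}'.$$
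Since $H'/H>0$, it follows that
$$\mathcal DD_i\ge(\beta^\nu-\beta^{n_i})e'+a_i(\nu)\mathcal DD_{i-1}.$$
If $\nu<n_i$, the first term is at least $(1-\beta)\beta^\nu$. Replacing $a_i(\nu)$ by $a_i(n_i)$ changes the second term by at most $9\Lambda\rho\beta^\nu\le(1-\beta)\beta^\nu$. Thus in all cases
$$\mathcal DD_i\ge a_i(n_i)\mathcal DD_{i-1}.$$
Iterate, use $\mathcal D(H-c_\alpha)=c_\alpha H'/H$, and sum over $\alpha$.

**(c)** Take $e=\delta^{n-1/2}$ from Lemma 3. In (5), the terms before $n-j_i$ are negative, term $n-j_i$ is at least $\beta^{n-j_i}(1-\sqrt\delta)e$, and later terms are at most $\beta^{n-j_i+1}e$. So $n_i=n-j_i$ wins by a margin of at least $(1-\beta)\beta^ne/2$.

For $i=1$, term $\nu$ of (6) is $\beta^\nu(e-f_\nu\delta^\nu)$ with $f_\nu\in[1/2,3/2]$. The same comparison shows that $n$ wins with a positive margin. Hence
$$|D_1|\le3\beta^n(\delta/6)^n\le\tfrac12\sqrt\delta\,\beta^ne .$$
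For $i\ge2$, every term is perturbed by at most $|D_{i-1}|\le|D_1|$, which is less than half the margin. So $n_i$ is also the maximizer in (6).

The terms are equicontinuous in $t$, so all these maximizers persist on an open interval. There $D_i=a_i(n_i)D_{i-1}$, which gives both equalities. ∎

## Appendix D: Proof of Lemma 5

**Signals.** Let $E$ be the matrix whose rows are $[o]-[0]$, all $[\alpha]-[0]$, $[\gamma]-[0]$ for every clock $\gamma$, and $J$. For $e\ge0$, a core state with row $\pi$ has $I_s=0$. Also $\pi y=(1-\beta)e$. By (4), the entries of $Ey$ for $t\ge t_0$ are
$$b,\qquad c_\alpha,\qquad I_\gamma-M,\qquad Jx=(1-\beta)e-t .$$
Call a linear form in $Ey$ a *signal* if its coefficients are rational, $O(1)$ and independent of $k$. Thus $1$, $c_\alpha$, $I_\gamma$ and $Jx$ are signals. The rows of $E$ sum to zero, so by Lemma 1 every signal and its derivative are $O(1)$.

For the moment, define $\bar e$ and the $D_{i,\alpha}$ for $i\ge1$ as the signals
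$$\bar e=\Lambda(\delta-I_v/\beta),\qquad D_{i,\alpha}=I_{(i,\alpha)}-I_i+\beta\rho D_{i-1,\alpha}.\tag{11}$$
Form $\tilde H$, $D_{0,\alpha}$ and $\psi$ from them as before. These are signals too.

After subtracting $e$, each right side of (7) is a finite sum of terms $\delta^n\varphi(n)\times(\text{signal})$. Here $\varphi$ is a rational linear recurrence sequence independent of $\delta$ and $k$. Taking a direct sum of companion matrices, we can write the expression for clock $\gamma$ as
$$C_\gamma A^{n-1}B\,Ey,\qquad A,C_\gamma=O(\delta),\quad B=O(1).$$
These matrices are rational and independent of $k$, and their dimensions depend only on $\beta,d,m$.

**Rows.** Use one register $\mathsf r_j$ for each row $j\ge1$ of $A$, and one further register $\mathsf r_0$. Put $\tilde B=(I-\beta A)B$. Let $\hat C$ have one row for each row of $E$, equal to $C_\gamma$ for a clock and zero otherwise. Define a matrix $L$ and the transition rows by
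$$
\begin{aligned}
L_j&=[\mathsf r_j]-[\mathsf r_0]+(\tilde BE)_j,& P_\gamma&=\pi+C_\gamma L,\\
P_{\mathsf r_0}&=\pi+\sqrt\delta\,([o]-[0]),& P_{\mathsf r_j}&=P_{\mathsf r_0}+(A-\tilde B\hat C)_jL .
\end{aligned}
$$
The rows of $L$ sum to zero, so for small $\delta$ the transition rows are positive probability vectors.

**Verification.** We have $EP=\hat CL$, and hence $LP=AL$. It follows that
$$(P^nx)_\gamma=e+C_\gamma A^{n-1}Lx,\qquad Ly=(I-\beta A)Lx.$$
Note that $x_o-x_0=b$ and $([o]-[0])P=0$. At a register, therefore, $\ell(1)=\beta(e+b\sqrt\delta+O(\delta))$, while $\ell(n)=\beta^n(e+O(\delta))$ uniformly for $n\ge2$. So $n=1$ is optimal when $e\ge0$, and $y_s=t$ at every register.

Consequently $Ly=\tilde BEy$. Since $I-\beta A$ is invertible, $Lx=BEy$. This proves (7) with the definitions (11).

It remains to identify the signals. The first line of (7) gives $I_v=\beta(\delta-(1-\beta)e)^+$, so $\bar e=\min\{e,\Lambda\delta\}$. The next two lines give $\ell_{(i,\alpha)}(1)-\ell_i(1)=\beta\rho D_{i-1,\alpha}$. Thus (11) says $D_{i,\alpha}=F_{(i,\alpha)}-F_i$, as in (6). ∎

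## Appendix E: Proof of Lemma 6

**(a)** Every core row is $[0]+O(\eta)$, and $[0]P^n=\pi$ for $n\ge1$. This gives the first claim. The others follow from $x_0=t+\beta e^+$, $e=x_0+O(\eta)$ and $e'=x_0'+O(\eta)$.

**(b)** For $t<t_0$ we have $x_0'=1$, so $y_s'\ge1-\beta-O(\eta)$. For $t>t_1$ we have $e\ge t_1/2$ and $\ell_s(n)=\beta^n(e+O(\eta))$. Hence $n=1$ is optimal and $y_s'=1$. The remaining case follows from Lemma 5.

**(c)** For $|t|\le t_1$ we have $H'/H\in[1/2,3/2]$ and $y_s=g_s+O(t_1)$. If $g_s=-M$, then $\mathcal Dy_s\ge-\Lambda+(M-1)/2>0$. Otherwise $g_s\le b$, and
$$\mathcal Dy_s\ge\tfrac12(1-\beta)-\tfrac32b-O(t_1)>0.$$

**(d)** Since $\tilde H=1+O(\eta)$, the inputs are positive. Lemma 4(a) gives $\psi>0$, and so $W>0$.

When $0<e<\Lambda\delta$, we have $\tilde H=H$ and $W=\delta\psi$. If $k\notin\mathcal H$, Lemma 4(b) gives $\mathcal DW>0$ there. If $k\in\mathcal H$, apply Lemma 4(c) to a zero of $p(k,\cdot)$. When $e>\Lambda\delta$ and $t<t_1$, we have $\mathcal DW\ge1-O(t_1)-O(\delta)>0$.

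**(e)** Use Lemma 4(a) if $k\notin\mathcal H$. Otherwise apply Lemma 4(c) to a zero and to a non-zero of $p(k,\cdot)$. ∎

## Appendix F: Proof of Theorem 1

**Step 1: Construction.** Use slope mode with $\chi=0$, so that $H=1+t$. Put $\varepsilon'=\varepsilon\beta^N(1-\beta)/(2\vartheta)<\varepsilon$. Add the following states, where $X_N$ means $o$. Set $Q=P$, $r^0=0$ and $r^1=g$.

| State | Reward | Row |
|---|---|---|
| $u$ | $g_u$, fixed in Step 3 | $(1-\varepsilon-\varepsilon')[X_1]+\varepsilon[Y_1]+\varepsilon'P_w$ |
| $T$ | $1$ | $[o]$ |
| $X_l$, $1\le l<N$ | $\varepsilon^2$ | $[X_{l+1}]$ |
| $Y_l$, $1\le l\le N-2$ | $-1$ | $[Y_{l+1}]$ |
| $Y_{N-1}$ | $-1$ | $([Y_N]+\pi)/2$ |
| $Y_N$ | $-1$ | $\pi$ |

Number these states $s_1,\dots,s_h$ in the order listed, and put $\mu=\eta/|S|$. Let $\pi$ give mass $\mu$ to each core state other than $0$, mass $\mu^{2(h-j)+3}$ to $s_j$, and the remainder to $0$.

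Every point mass in the table points to a later state or to $o$, and $P_w\le2\pi$. Hence
$$\sum_j\pi_{s_j}P_{s_j}\le(2\mu^2+4\mu^3)\pi\le\mu\pi/2.$$
For small $\delta$, the row $P_z=\pi+\sum_{s\ne z}(\pi_s/\mu)(\pi-P_s)$ therefore lies between $\pi/3$ and $2\pi$. So the arm is a completion. Every state reaches $0$ and $P_0>0$, so $P$ is irreducible and aperiodic.

Call $[-\varepsilon^2,t_1]$ the *window*. It contains $t_0$ in its interior.

**Step 2: The added states other than $u$.** A state $s$ with deterministic successor $s'$ has $F_s=\beta\max\{x_{s'},F_{s'}\}$. Thus
$$y_s=g_s+t+\beta(-g_{s'}-t)^+,\qquad y_s'\ge1-\beta.$$
For $Y_{N-1}$ and $Y_N$ we have $y_s'\ge1-\beta-O(\eta)$. Indeed, when $e<0$, $(Px)_s'=1+O(\eta)$. When $e>0$, either $n=1$ is optimal, or $s=Y_{N-1}$ and $y_s'\ge1+\beta^2e'-\beta\Lambda$.

In the window, backward induction gives $x_{Y_l}=t-1+\beta^{N-l+1}e^+$. Hence
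$$y_T=H,\qquad y_{X_l}=t+\varepsilon^2\ \ (l<N),\qquad y_{Y_l}\le-(1-\beta)/2.\tag{12}$$
So $\mathcal Dy_s>0$ in the window for all the added states $X_l$ and $Y_l$.

**Step 3: The state $u$ in the window.** Write $y_u=\sup_ny_u^{(n)}$, where
$$y_u^{(n)}=g_u+t+\ell_u(n)-\beta(Px)_u=g_u+t-\sum_{l=1}^{n-1}\beta^l(P^ly)_u.\tag{13}$$
Evaluating the three parts of $P_u$ separately gives
$$
\begin{aligned}
y_u^{(N)}={}&g_u+t-(1-\varepsilon-\varepsilon')(1+\kappa_0)(t+\varepsilon^2)\\
&+\varepsilon\big[(\tfrac12\beta^N-\beta)(t-1)+\tfrac12\beta^N(e-\beta e^+)\big]+\varepsilon'\big[\ell_w(N)-\ell_w(1)\big].
\end{aligned}\tag{14}
$$
For $t\ge t_0$, the last bracket equals $\beta\delta-\vartheta e+(\beta\delta)^NW$. The terms in $e$ cancel by the choice of $\varepsilon'$. Put
$$\kappa=(1-\varepsilon-\varepsilon')(1+\kappa_0)+\varepsilon(\beta-\tfrac12\beta^N)-1=\kappa_0+O(\varepsilon),\qquad c=\varepsilon'(\beta\delta)^N.$$
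Choose $g_u$ to make the constant term equal to $-\kappa$. Then $g_u=-\kappa_0+O(\varepsilon)$ is rational and independent of $k$, and
$$y_u^{(N)}=-\kappa H+cW\qquad(t_0\le t\le t_1).\tag{15}$$

For $t<t_0$, the last bracket in (14) has derivative $-\vartheta e'+O(\delta)$. So on $(-\varepsilon^2,t_0)$ the function $y_u^{(N)}+\kappa H$ has derivative at least $\varepsilon\beta^{N+1}/2-O(\delta)$. Its value at $t_0$ is $O(\delta)$. Hence $\mathcal Dy_u^{(N)}>0$ on that interval.

For $n<N$, equations (12) and (13) give, throughout the window,
$$y_u^{(n)}=-\kappa_0+O(t_1),\qquad (y_u^{(n)})'\ge-\kappa_0+\beta^{N-1}-O(\varepsilon).\tag{16}$$
Therefore $\mathcal Dy_u^{(n)}\ge\beta^{N-1}-O(t_1)>0$.

Finally, $y\ge g+t$ gives, for all $t$,
$$(P^ly)_u\ge t-O(\varepsilon)\ \ (l\ge1),\qquad (P^Ny)_u\ge b+t-O(\varepsilon).\tag{17}$$
In the window, $y_u^{(n)}\le y_u^{(N)}-\beta^Nb+O(t_1)$ for $n>N$. Thus $y_u=\max_{n\le N}y_u^{(n)}$ there.

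**Step 4: The state $u$ outside the window.** For $t>t_1$, (17) shows that $n=1$ is optimal, so $y_u'=1$. For $t<-\varepsilon^2$, we have $F_{X_1}=\beta^{N-1}(b+t)^+$. Hence
$$y_u'\ge1-\beta x_{X_1}'-O(\varepsilon)\ge1-\beta-\beta^N-O(\varepsilon)>0.$$

**Step 5: The case $k\notin\mathcal H$.** Outside the window every $y_s'$ is positive, so we can take $\theta=0$ in Lemma 2. Inside it, Steps 2 and 3 and Lemma 6(c),(d) give $\mathcal Dy_s>0$ for all $s\ne T$. Since $y_T=H>0$, any $\theta$ slightly below $H'/H$ works for all states. The arm is strictly indexable.

**Step 6: The case $k\in\mathcal H$.** For $t_0<t<t_0+\eta$ and $1\le l<N$, (12) and Lemma 6(a) give
$$(P^ly)_u\le\varepsilon^2-\varepsilon(1-\beta)/2+O(\eta)<0.$$
So $y_u=y_u^{(N)}$ there, and (9) holds.

Let $\omega$ be supported on $\{u,T\}$ with $\omega_T/\omega_u=\kappa_0+O(\varepsilon)$. In the window, $y\ge g+t$ gives $\omega Py\ge\omega_Tb-O(t_1)$, and $\omega P^ly\ge-O(t_1)$ for $l\ge2$. By (3),
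$$\Phi(\omega,t)=\omega y\quad\text{in the window.}\tag{18}$$

By Lemma 6(d), $W/H$ is strictly decreasing near some $t^*\in(t_0,t_0+\eta)$. Take $\omega_T/\omega_u=\kappa-c(W/H)(t^*)$. Near $t^*$,
$$\Phi(\omega,t)=c\,\omega_uH(t)\big[(W/H)(t)-(W/H)(t^*)\big].\tag{19}$$
This passes from positive to negative as $t$ increases, which is a reversal. ∎

## Appendix G: Proof of Theorem 2

Use the construction of Appendix F in value mode. Add one more state, first in the numbering of Step 1, with reward $0$ and row
$$\omega^*=(\kappa[T]+[u])/(1+\kappa).$$
Steps 1–4, the identity (9) just above $t_0$, and (18) do not depend on the mode and remain valid.

Every $\omega\in\mathcal R\setminus\{\omega^*\}$ is within $O(\eta)$ of a distribution on the states $0,o,X_l,Y_l$. At these states $y_s'\ge(1-\beta)/2$ on the whole real line. Hence $\omega y$ is strictly increasing. The set $\mathcal R\setminus\{\omega^*\}$ is closed under multiplication by $P$, so (3) shows that $\Phi(\omega,\cdot)$ is strictly increasing. It takes both signs, as in Lemma 2. Thus the arm is strictly indexable on this set for every $k$.

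At the remaining belief,
$$\Phi(\omega^*,t)=\omega^*y+\beta\min\{0,\Phi(\omega^*P,t)\}.$$
By Steps 2 and 4, this is strictly increasing on each side of the window. In the window it equals $\omega^*y$. By Step 3, $\omega^*y/H$ is strictly increasing on $[-\varepsilon^2,t_0]$. By (15),
$$\Phi(\omega^*,t)\ge cW/(1+\kappa)\qquad(t_0<t\le t_1),$$
with equality close to $t_0$.

Now apply Lemma 6(e). If $k\notin\mathcal H$, then $\Phi(\omega^*,t)>0$ for all $t>t_0$, and the monotonicity above gives a single zero with the required signs. If $k\in\mathcal H$, then $\Phi(\omega^*,t)$ changes sign infinitely often as $t\downarrow t_0$. ∎

## Appendix H: Proof of Theorem 3

**Step 1: A hard family with nearly equal rows.** Use slope mode with
$$\kappa=\Lambda\vartheta-1=\kappa_0+O(\delta),\qquad \chi=1+1/\kappa,\qquad c=(\beta\delta)^N.$$
Add only the states $u$ and $T$, with
$$g_u=-\kappa,\quad g_T=1,\quad P_u=P_T=\pi,\quad Q_u=P_w,\quad Q_T=\pi+(\chi/\beta)J.$$
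Let $\pi_T=\eta/2$, and give mass $\eta^2$ to every state other than $0$ and $T$. The row $Q_T$ is positive for small $\eta$. As $\delta\to0$, all rows of $P$, and all rows of $Q$ except $Q_T$, tend to $\pi$. In particular, the arm is a completion.

Since $x_T-x_0=1+O(\eta)$, we have $Jx=\eta/2+O(\eta^2)>0$. Also $\ell_T(1)=\beta e+\chi Jx$, and $\ell_T(n)=\beta^ne$ for $n\ge2$. Hence $y_T=H$ for $t\ge t_0$.

At $u$ we have $y_u=\sup_ny_u^{(n)}$, with $y_u^{(n)}=-\kappa+t+\ell_w(n)-\beta e$. By (8) and $Jx=(1-\beta)e-t$,
$$y_u^{(N)}=-\kappa+t-\vartheta e+cW=-\kappa H+cW\qquad(t\ge t_0).$$
For $t>t_0$, the terms with $n>N$ are smaller than this one, because $W>0$. On $(t_0,t_1)$, the terms with $n<N$ satisfy (16), because $e'\le\Lambda$.

For $t<t_0$, both $y_u'$ and $y_T'$ are at least $1-\beta e'>0$. For $t>t_1$, both are $1+O(\eta)$, by Lemma 6(b). If $k\notin\mathcal H$, Step 5 of Appendix F now applies with the window $[t_0,t_1]$.

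Suppose $k\in\mathcal H$. When $0<e<\delta^N$, we have $\ell_w(n)<0<\ell_w(N)$ for $n<N$, so (9) holds. For $\omega$ supported on $\{u,T\}$ and $l\ge1$, $\omega P^ly=(1-\beta)e>0$. Thus $\Phi(\omega,t)=\omega y$, and (19) gives a reversal.

**Step 2: Making the matrices TP2.** Let $K=|S|$, and list the states as $s(1)=T,\dots,s(K)=0$. Use new states $1,\dots,2K$, where both $i$ and $\bar i=2K+1-i$ are copies of $s(i)=s(\bar i)$. Put
$$a_i=i-K-\tfrac12,\qquad \hat\pi_i=\tfrac12\pi_{s(i)},\qquad \hat g_i=g_{s(i)}.$$
The ratio $Q(T,s)/\pi_s$ equals $R=1+\chi/\beta$ for $s\ne0$, and equals $R_0=1-O(\eta)$ for $s=0$. Define a positive, strictly decreasing vector $f$ by
$$f_j=2R-\frac j{2K},\quad f_{\bar j}=\frac j{2K}\quad(j<K),\qquad f_K=R_0+\eta,\quad f_{K+1}=R_0-\eta .$$
Choose a small rational $\sigma>0$ after $\pi$ and before $\delta$, and set
$$
\begin{aligned}
\hat P(i,j)&=\tfrac12P(s(i),s(j))(1+\sigma a_ia_j),\\
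\hat Q(i,j)&=\tfrac12Q(s(i),s(j))(1+2\sigma a_ia_j)\qquad(1<i<2K),\\
\hat Q(1,j)&=\hat\pi_jf_j,\qquad \hat Q(2K,j)=\hat\pi_jf_{\bar j}.
\end{aligned}
$$
Adding columns $j$ and $\bar j$ recovers $P$ and $Q$. So these matrices are stochastic, and $\hat x_i=x_{s(i)}$ solves (2) for the normalized reward $\hat g$. By (3), the new $\Phi$ at a belief equals the old $\Phi$ at its projection. The projection is onto, so the family remains hard. All rows are positive and within $O(\eta)$ of $([K]+[K+1])/2$.

As $\delta\to0$, $\hat P(i,j)/\hat\pi_j$ tends to $1+\sigma a_ia_j$. The minors of this kernel are
$$\sigma(a_{i'}-a_i)(a_{j'}-a_j)>0\qquad(i<i',\ j<j').$$
Thus $\hat P$ is TP2 for small $\delta$, and the same argument covers the interior rows of $\hat Q$.

Relative to $\hat\pi$, those interior rows have density $1+O(\sigma)$. The first row has density $f$, which decreases by at least $\eta$ at each step, and the last row is its mirror image. For $\sigma$ small compared with $\eta$, all minors involving the first or last row are positive too. So $\hat Q$ is TP2.

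**Step 3: Making the rewards monotone.** Put $\bar v=\sum_j\hat\pi_ja_j^2>0$. As $\delta\to0$,
$$(\hat Pa)_i\to\sigma\bar va_i,\qquad (\hat Qa)_i\to2\sigma\bar va_i\quad(1<i<2K),$$
and the first limit also holds at $i=1,2K$. Moreover,
$$(\hat Qa)_{2K}=-(\hat Qa)_1=\sum_{j\le K}\hat\pi_j|a_j|(f_j-f_{\bar j})$$
lies between $\eta/4$ and $O(\eta)$. Hence the three vectors $(\hat Q-\hat P)a$, $(I-\beta\hat P)a$ and $(I-\beta\hat Q)a$ are strictly increasing.

For a large rational $\Theta$, define
$$r^0=\Theta(I-\beta\hat P)a,\qquad r^1=\hat g+\Theta(I-\beta\hat Q)a.$$
The normalized reward is $\hat g$, and $r^0-r^1=\Theta\beta(\hat Q-\hat P)a-\hat g$. Since $|\hat g_i|\le M$, one value of $\Theta$ makes $r^0$, $r^1$ and $r^0-r^1$ increasing for every $k$. Thus Assumption 1 holds. Taking $\eta$ small in terms of $\eta_0$ completes the proof. ∎
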